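\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Minimax Smoothed Online Convex Optimization on Every Interval,\\ from Stochastic to Adversarial Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smoothed online convex optimization (SOCO), where movement is charged at a price $\lambda$ on top of convex losses. \citet{ZJYY22} bound the dynamic regret with switching cost on every interval of length $\tau$ by $O(\sqrt{(1+\lambda)\tau(1+P)\log T})$, where $P$ is the path-length of the comparator and $T$ is the horizon. We strengthen this in two ways, using one deterministic algorithm with the same per-round complexity. First, the worst-case bound becomes $O(\sqrt{(1+\lambda)\tau(1+P+\log(T/\tau))})$, which is optimal up to a constant among algorithms with optimal regret over the whole horizon. Second, the expected regret is $\widetilde O(\sqrt{(\tau+\lambda C)(1+P)}+\lambda)$, where $C\le\tau$ measures how far the mean losses in the interval are from one unknown convex function. Thus $\lambda$ multiplies only the non-stationarity. For instance, on an interval of i.i.d.\ losses the static regret drops from $\widetilde O(\sqrt{(1+\lambda)\tau})$ to $\widetilde O(\sqrt\tau+\lambda)$. This guarantee is dimension-free, needs no smoothness or curvature, and is matched by a lower bound up to logarithmic factors.
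\end{abstract}

\section{Introduction}
Smoothed online convex optimization (SOCO) models sequential decisions that are expensive to revise. In round $t\in[T]$, a learner commits to a point $w_t$ of a convex set $\W$ with diameter at most $D$, and then sees a convex $G$-Lipschitz function $f_t$. It is charged the \emph{hitting cost} $f_t(w_t)$ and the \emph{switching cost} $\lambda G\|w_{t+1}-w_t\|$, where $\lambda\ge0$ and the norm is Euclidean.

When the environment changes, one wants to compete with a moving comparator $u=(u_t)$ on every interval $I=[r,s]$, whose length we denote by $\tau$. The \emph{dynamic regret with switching cost} and the \emph{path-length} are
\[
R_I(u)=\sum_{t\in I}\big(f_t(w_t)+\lambda G\|w_{t+1}-w_t\|-f_t(u_t)\big),\qquad P_I(u)=\sum_{t=r}^{s-1}\|u_{t+1}-u_t\|.
\]
For a number $P\ge0$, let $R_I(P)$ be the maximum of $R_I(u)$ over sequences in $\W$ with $P_I(u)\le P$. Taking $G=D=1$, the main theorem of \citet{ZJYY22} reads
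\begin{equation}\label{eq:old}
R_I(P)=O\Big(\sqrt{(1+\lambda)\tau(1+P)\log T}\Big).
\end{equation}
\citet{JEQZ26} recently replaced $(1+\lambda)\tau$ by $\sum_{t\in I}(\|g_t\|^2+\lambda\|g_t\|)$, up to logarithmic factors and lower-order terms, where $g_t$ is the observed gradient. They also allow $\lambda$ to vary with time.

These results do not determine the logarithmic factor. More importantly, both contain the product $\lambda\tau$ whenever the gradients have constant size. This happens even in a stationary environment, for example under i.i.d.\ noise, where a learner has little reason to keep moving.

We show that $\lambda$ need only multiply the non-stationarity. Let $F_t$ be the conditional mean of $f_t$ given the past, so that $F_t=f_t$ for a fixed sequence. Let $\Lip(\cdot)$ denote the Lipschitz constant on $\W$, and define
\begin{equation}\label{eq:C}
C_I=\frac1G\,\inf_F\ \E\sum_{t\in I}\Lip(F_t-F),
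\end{equation}
where $F$ ranges over deterministic convex $G$-Lipschitz functions. Choosing $F=0$ shows that $C_I\le\tau$. If the losses in $I$ are fresh i.i.d.\ samples, then $C_I=0$. If an adversary takes over $n$ prespecified rounds of such an interval, then $C_I\le2n$.

Our experts run online gradient descent (OGD), but output an average of the iterates that is restarted by two simple tests. They are merged one at a time by a meta-algorithm that moves only after enough evidence has accumulated. The central step of the analysis counts the restarts by coupling OGD with a perturbed proximal point sequence for the unknown function $F$. With $G=D=1$, and with $\widetilde O$ hiding powers of $\log T$, the contributions are as follows.
\begin{enumerate}
\item For every loss sequence, $R_I(P)=O(\min\{\tau,\sqrt{(1+\lambda)\tau(1+P+\log(T/\tau))}\})$. In contrast to \eqref{eq:old}, the logarithm does not multiply $P$, and it vanishes on intervals of length $\Omega(T)$.
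\item The same algorithm, with no knowledge of $I$, $P$ or $C_I$, satisfies
\[
\E R_I(P)=\widetilde O\Big(\sqrt{\tau(1+P)}+\min\big\{C_I,\sqrt{(1+\lambda)C_I(1+P)}\big\}+\lambda\Big).
\]
For $\lambda=\sqrt\tau$, $P=O(1)$ and noisy i.i.d.\ losses with up to $\sqrt\tau$ adversarial rounds, this is $\widetilde O(\tau^{1/2})$. The earlier bounds give $\widetilde O(\tau^{3/4})$.
\item We prove matching lower bounds. The first guarantee is tight up to a constant for algorithms with optimal regret on $[1,T]$. The second, capped at $\tau$, is tight up to logarithmic factors for all algorithms.
\end{enumerate}

\section{Related Work}
We discuss results without and with switching cost, and then the origin of our tools.

\subsection{Online Convex Optimization (OCO)}
Dynamic regret goes back to \citet{Zin03}, and its minimax rate $\sqrt{T(1+P)}$ is due to \citet{ZLZ18}. Regret on intervals was developed by \citet{HS07}, \citet{DGS15} and \citet{Jun17}, and the two notions were combined by \citet{ZLY20} and \citet{Cut20}. Without switching cost, \citet{Agg26} obtains the rate $\sqrt{\tau(1+P+\log(T/\tau))}$. He also shows by a change of measure that, under noisy gradients, the logarithm is needed by learners that are optimal on the whole horizon. The case $\lambda=0$ of our first upper bound is therefore known, and our lower bound for the logarithm applies the same kind of argument to blocks of rounds. Describing an environment by its conditional mean losses follows \citet{Sachs22}.

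\subsection{Smoothed Online Convex Optimization (SOCO)}
\citet{ZJLY21} treat dynamic regret over the whole horizon, and \citet{ZCP22} treat static regret on intervals. The bound \eqref{eq:old} covers both. Time-varying prices and gradient-dependent bounds appear in \citet{QJEZ26} for the whole horizon and in \citet{JEQZ26} for all intervals. \citet{MI26} consider a fixed charge per switch.

If the entire sequence is known to be i.i.d., logarithmically many switches suffice for nearly optimal regret \citep{SK21}. Simultaneous stochastic and adversarial guarantees with switching cost have been studied for multi-armed bandits \citep{Amir22}. We are not aware of an earlier bound for SOCO in terms of \eqref{eq:C}, even for $I=[1,T]$.

\subsection{Discounted-Normal-Predictor and Other Tools}
Discounted-Normal-Predictor \citep{KP10} merges two experts with very unequal regrets, a trade-off first studied by \citet{ED07}. \citet{DM19} and \citet{ZJYY22} chain such combiners across time scales in the presence of switching cost. We keep their chain and their decomposition of the cost of a mixture, but replace the combiner. Ours is mirror descent with a shifted entropy \citep[cf.][]{JC22} and a correction term \citep[cf.][]{CLW21}, run on adaptive batches as in \citet{QJEZ26}. We apply the correction on one side only.

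The experts use linearly weighted averaging \citep{LSB12} and the cumulative-sum test of \citet{Page54}. The first step in the proof of Lemma~\ref{lem:path} is a discrete form of a classical estimate for gradient flows \citep{Brezis73,Guler91}.

\section{Main Results}
We present the meta-algorithm, then the experts and the full method, and finally the guarantees. By rescaling, we take $G=D=1$ except in the assumptions and in the statements of Theorems~\ref{thm:worst} and~\ref{thm:main}. We write
\[
\Lambda=1+2\lambda,\qquad L=\log(eT),
\]
and $\lesssim$ hides absolute constants. Euclidean projection is denoted by $\Pi$.

\subsection{The Meta-algorithm}
Algorithm~\ref{alg:meta} assigns weight $p_t$ to a fast expert and $1-p_t$ to a slow one. Its input $a_t$ is the cost of the fast expert minus that of the slow one.

\begin{algorithm}[ht]
\caption{Buffered Combiner}\label{alg:meta}
\begin{algorithmic}[1]
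\REQUIRE Scale $B\ge24\Lambda$ and shift $\epsilon\in(0,1]$
\STATE Set $\rho=\Lambda/B$, $p_1=0$ and $b=0$
\FOR{$t=1,\ldots,T$}
\STATE Output $p_t$, receive $a_t$, and set $b\leftarrow b+a_t$
\IF{$|b|<\Lambda$}
\STATE Set $p_{t+1}=p_t$
\ELSE
\STATE Set $h=b/B+24\rho^2\ind\{b>0\}$, \ $p_{t+1}=\Pi_{[0,1]}[(p_t+\epsilon)e^{-h}-\epsilon]$, \ and $b\leftarrow0$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a real sequence $a$ and $\theta>0$, let $U_I(a,\theta)$ be the largest number of disjoint subintervals of $I$ on each of which $a$ sums to at least $\theta$.

\begin{theorem}\label{thm:meta}
Suppose $|a_t|\le\Lambda$ for all $t$. On every interval $I$, with $U=U_I(a,\Lambda)$, Algorithm~\ref{alg:meta} satisfies
\begin{align}
\sum_{t\in I}\big(p_ta_t+\Lambda|p_{t+1}-p_t|\big)&\le2B+24\epsilon\Lambda^2U/B,\label{eq:slow}\\
\sum_{t\in I}\big((p_t-1)a_t+\Lambda|p_{t+1}-p_t|\big)&\le3B\log(2/\epsilon)+48\Lambda^2U/B.\label{eq:fast}
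\end{align}
\end{theorem}
\noindent\textbf{Remark:} The two lines bound the regret against the slow and the fast expert. They involve only the number of stretches on which the fast expert \emph{loses}. This number is small when the fast expert is nearly optimal in a stationary environment, however the slow one behaves.

\subsection{Smoothed Averaged OGD}
We use the same assumptions and feedback as \citet{ZJYY22}.
\begin{ass}\label{ass:domain}
The set $\W\subset\mathbb R^d$ is nonempty, closed and convex, with diameter at most $D$.
\end{ass}
\begin{ass}\label{ass:loss}
Each $f_t$ is convex. After round $t$, its value and a subgradient $\nabla f_t(w)$ can be queried at any $w\in\W$, and $G_t:=\sup_{w\in\W}\|\nabla f_t(w)\|\le G$.
\end{ass}
The learner knows $T,\lambda,G,D$, but not $G_t$. For statements in expectation, the losses and their subgradients are adapted to a filtration $(\F_t)$. We write $\E_t=\E[\,\cdot\mid\F_{t-1}]$ and $F_t=\E_tf_t$. Additive constants are immaterial, so we may normalize $f_t(w_1)=0$ to make this well defined. Our algorithm is deterministic, so all its points for round $t$ are $\F_{t-1}$-measurable. Besides $C_I$, we use
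\[
S_I=G^{-2}\,\E\sum_{t\in I}G_t^2\le\tau .
\]

Algorithm~\ref{alg:expert} is our expert. It divides time into \emph{epochs}, and outputs an average of the OGD iterates of the current epoch in which the $i$-th iterate has weight proportional to $i$. An epoch closes when OGD has traveled too far (the \emph{distance test}), or when the average has lost too much against OGD (the \emph{value test}). OGD itself is never restarted.

\begin{algorithm}[ht]
\caption{Averaged OGD}\label{alg:expert}
\begin{algorithmic}[1]
\REQUIRE Scale $B\ge24\Lambda$ and initial point $w_1\in\W$
\STATE Set $\eta=1/B$, $\rho=\Lambda/B$, $x_1=y_1=w_1$, $t_0=1$ and $q=0$
\FOR{$t=1,\ldots,T$}
\STATE Output $y_t$
\STATE Set $x_{t+1}=\Pi_\W[x_t-\eta\nabla f_t(x_t)]$ and $q\leftarrow\max\{0,\,q+f_t(y_t)-f_t(x_t)\}$
\IF{$\|x_{t+1}-x_{t_0}\|>\rho$ or $q>4\Lambda\rho$}
\STATE Close the epoch: set $y_{t+1}=x_{t+1}$, $t_0\leftarrow t+1$ and $q\leftarrow0$
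\ELSE
\STATE With $n=t-t_0+1$, set $y_{t+1}=y_t+\frac2{n+2}(x_{t+1}-y_t)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Internally we charge movement at twice its price. For a sequence $v$ in $\W$, put
\[
\ell_t(v)=f_t(v_t)+2\lambda\|v_{t+1}-v_t\|.
\]
The next theorem compares the full cost of the averages with the hitting cost of OGD.

\begin{theorem}\label{thm:expert}
For Algorithm~\ref{alg:expert}, let $X_I=\sum_{t\in I}(\ell_t(y)-f_t(x_t))$. On every interval $I$,
\begin{equation}\label{eq:expert-worst}
\sum_{t\in I}\|y_{t+1}-y_t\|\le\frac{3(\tau+\Lambda)}B,\qquad X_I\le\frac{5\Lambda\tau}B+\Lambda,
\end{equation}
and
\begin{equation}\label{eq:expert-mean}
\E X_I\lesssim L^2\Big(\Lambda+\frac{S_I+\Lambda C_I}B\Big).
\end{equation}
\end{theorem}

Algorithm~\ref{alg:full} chains $K$ experts, with
\[
K=1+\lceil\log_2T\rceil,\qquad B_k=24\Lambda\,2^{k-1},\qquad\epsilon_k=\min\Big\{1,\frac{B_k^2}{\Lambda T}\Big\}.
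\]
Its last step spreads sudden moves over several rounds, which protects short intervals. Each round takes $O(L)$ function evaluations, subgradients and projections.

\begin{algorithm}[ht]
\caption{Smoothed Averaged OGD}\label{alg:full}
\begin{algorithmic}[1]
\STATE Fix $w_1\in\W$. For $k\le K$, start Algorithm~\ref{alg:expert} with scale $B_k$, and set $v_1^k=w_1$
\STATE For $k<K$, start Algorithm~\ref{alg:meta} with parameters $B_k$ and $\epsilon_k$
\FOR{$t=1,\ldots,T$}
\STATE Play $w_t$, pass $f_t$ to the experts, and collect their outputs $y_{t+1}^1,\ldots,y_{t+1}^K$
\STATE Set $v_{t+1}^K=y_{t+1}^K$
\FOR{$k=K-1,\ldots,1$}
\STATE Pass $a_t^k=\ell_t(y^k)-\ell_t(v^{k+1})$ to combiner $k$, and collect $p_{t+1}^k$
\STATE Set $v_{t+1}^k=(1-p_{t+1}^k)v_{t+1}^{k+1}+p_{t+1}^ky_{t+1}^k$
\ENDFOR
\STATE Set $w_{t+1}=(\lambda w_t+v_{t+1}^1)/(1+\lambda)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

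\subsection{Theoretical Guarantees}
We begin with arbitrary loss sequences.

\begin{theorem}\label{thm:worst}
Under Assumptions~\ref{ass:domain} and~\ref{ass:loss}, for every $\lambda\ge0$, every interval $I\subseteq[T]$ of length $\tau$ and every $P\ge0$, Algorithm~\ref{alg:full} satisfies
\[
R_I(P)\lesssim GD\min\Big\{\tau,\ \sqrt{(1+\lambda)\tau\big(1+P/D+\log(T/\tau)\big)}\Big\}.
\]
\end{theorem}

Our main theorem shows that the same algorithm adapts to the non-stationarity of each interval.

\begin{theorem}\label{thm:main}
In the setting of Theorem~\ref{thm:worst}, for every adapted loss process,
\[
\frac{\E R_I(P)}{GD}\lesssim L^{3/2}\Big(\sqrt{S_I(1+P/D)}+\min\big\{C_I,\sqrt{(1+\lambda)C_I(1+P/D)}\big\}\Big)+(1+\lambda)L^2 .
\]
\end{theorem}
\noindent\textbf{Remark:} The comparator may be chosen in hindsight, and the losses before $I$ may be adversarial. We point out two consequences.
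\begin{enumerate}
\item If $\lambda\le\sqrt\tau$ and $\lambda C_I\le\tau$, the bound is $\widetilde O(GD\sqrt{\tau(1+P/D)})$, which is the minimax rate when switching is free.
\item One can also run the algorithm on the linear losses $\langle g_t,\cdot\rangle$ with $g_t=\nabla f_t(w_t)$. This uses one gradient per round and preserves Theorem~\ref{thm:worst}, although $C_I$ then refers to the linearized losses. Viewing them as a fixed sequence and taking $F=0$ gives, for $\lambda\ge1$,
\[
R_I(P)=\widetilde O\Big(\sqrt{(D^2+DP)\textstyle\sum_{t\in I}(\|g_t\|^2+\lambda G\|g_t\|)}+\lambda GD\Big).
\]
The leading term is that of \citet{JEQZ26} for the constant price $\lambda G$.
\end{enumerate}

Both guarantees are tight already in one dimension.

\begin{theorem}\label{thm:lower}
Let $\W=[0,1]$ and $G=1$. Fix $\lambda,P\ge0$, $1\le\tau\le T$, and a possibly randomized algorithm.
\begin{enumerate}
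\item[(a)] Suppose that $\E R_{[1,T]}(0)\le A\sqrt{(1+\lambda)T}$ for every loss sequence, where $A\ge1$. Then, for some loss sequence and some interval $I$ of length $\tau$,
\[
\E R_I(P)\ge c_A\min\Big\{\tau,\ \sqrt{(1+\lambda)\tau\big(1+P+\log(T/\tau)\big)}\Big\},
\]
where $c_A>0$ depends only on $A$.
\item[(b)] For every interval $I$ of length $\tau$ and every $C\in[0,\tau]$, there is a loss process with $C_I\le C$ and
\[
\E R_I(P)\gtrsim\min\Big\{\tau,\ \sqrt{\tau(1+P)}+\min\big\{C,\sqrt{(1+\lambda)C(1+P)}\big\}+\lambda\Big\}.
\]
\end{enumerate}
\end{theorem}
\noindent\textbf{Remark:} Algorithm~\ref{alg:full} meets the hypothesis of (a) with an absolute constant $A$. Some such hypothesis is necessary, because OGD tuned to a single pair $(\tau,P)$ incurs no logarithm.

\section{Analysis}
We prove the theorems first and the lemmas afterwards. We use the standard analysis of OGD \citep{Zin03}. For every $z\in\W$,
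\begin{equation}\label{eq:step}
\|x_{t+1}-z\|^2\le\|x_t-z\|^2+2\eta\big(f_t(z)-f_t(x_t)\big)+\eta^2G_t^2 .
\end{equation}
Summing with $z=u_t$, and using that the diameter is at most $1$, gives
\begin{equation}\label{eq:ogd}
\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big)\le\frac{\|x_r-u_r\|^2+2P_I(u)}{2\eta}+\frac\eta2\sum_{t\in I}G_t^2 .
\end{equation}
In the proofs of bounds in expectation, we fix a convex $1$-Lipschitz function $F$ and put
\[
c_t=\Lip(F_t-F),\qquad C=\E\sum_{t\in I}c_t,\qquad V=S_I+\Lambda C .
\]
The stated bounds follow by taking the infimum over $F$.

\subsection{Proof of Theorem~\ref{thm:meta}}
Fix $u\in\{0,1\}$. Index by $j$ the updates (Line 7) made in rounds of $I$. Let $b_j$ and $h_j$ be the values used by update $j$, and let $\pi_j$ and $\pi_{j+1}$ be the weights before and after it. Since $|b_j|\le2\Lambda$ and $\rho\le1/24$, we have $|h_j|\le3\rho$. The weight is constant between updates, and the buffer has absolute value below $\Lambda$ at both ends of $I$. Hence
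\[
\sum_{t\in I}(p_t-u)a_t\le2\Lambda+\sum_j(\pi_j-u)b_j .
\]

Consider the Bregman divergence $H(u,p)=(u+\epsilon)\log\frac{u+\epsilon}{p+\epsilon}-u+p$. The point $\pi_{j+1}$ minimizes $p\mapsto h_jp+H(p,\pi_j)$ on $[0,1]$. Its optimality condition gives $h_j(\pi_{j+1}-u)\le H(u,\pi_j)-H(u,\pi_{j+1})$. As $b_j=Bh_j-24\Lambda\rho\ind\{b_j>0\}$, it follows that
\[
(\pi_j-u)b_j\le B\big(H(u,\pi_j)-H(u,\pi_{j+1})\big)+3\Lambda|\pi_{j+1}-\pi_j|-24\Lambda\rho(\pi_j-u)\ind\{b_j>0\}.
\]
The weight decreases only when $b_j>0$, and then by at most $3\rho(\pi_j+\epsilon)$. Its total increase exceeds its total decrease by at most $1$. Therefore
\[
\sum_j|\pi_{j+1}-\pi_j|\le1+6\rho\sum_{j:b_j>0}(\pi_j+\epsilon).
\]

Let $N^+$ be the number of $j$ with $b_j>0$. The last three displays yield
\[
\sum_{t\in I}\big((p_t-u)a_t+\Lambda|p_{t+1}-p_t|\big)\le BH(u,p_r)+6\Lambda+24\Lambda\rho(u+\epsilon)N^+ .
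\]
Every buffer except possibly the first was filled entirely within $I$, so $N^+\le U+1$. The right side is thus at most $BH(u,p_r)+8\Lambda+24(u+\epsilon)\Lambda^2U/B$. Both claims now follow from $8\Lambda\le B/3$, $H(0,p_r)\le1$ and $H(1,p_r)\le2\log(2/\epsilon)$.

\subsection{Proof of Theorem~\ref{thm:expert}}
\paragraph{Worst Case} Throughout an epoch starting at $t_0$, both $x_t$ and $y_t$ lie within distance $\rho$ of $x_{t_0}$. Also, OGD moves by at most $\eta\le\rho$ per round. So, in the $n$-th round of an epoch,
\begin{equation}\label{eq:move}
\|y_{t+1}-y_t\|\le
\begin{cases}
\min\{n\eta,\,3\rho\},&\text{if the epoch closes},\\
\min\{2\eta,\,4\rho/(n+2)\},&\text{otherwise}.
\end{cases}
\end{equation}
Non-closing rounds of $I$ contribute at most $2\eta\tau$ to the movement, and the first closing round contributes at most $3\rho$. The other closing rounds end epochs contained in $I$, so they contribute at most $\eta\tau$ in total. This proves the first part of \eqref{eq:expert-worst}. Since $f_t(y_t)-f_t(x_t)\le2\rho$, we also get $X_I\le5\rho\tau+3\Lambda\rho$, which proves the second.

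\paragraph{Reduction to Counting Epochs} Let $N$ be the number of epochs that both start and close in $I$. At most $N+2$ epochs meet $I$. The statistic $q$ is the largest suffix sum of $f_t(y_t)-f_t(x_t)$ in the current epoch, the empty suffix included. Hence this difference sums to at most $4\Lambda\rho+2\rho$ over any consecutive rounds of one epoch. By \eqref{eq:move}, the movement in one epoch is at most $4\rho L+3\rho$. Therefore
\begin{equation}\label{eq:XN}
X_I\le13\Lambda\rho L\,(N+2).
\end{equation}
We have $N\le N_{\rm dist}+N_{\rm val}$, where the two terms count those of the $N$ epochs that trigger the distance test and the value test.

\paragraph{The Distance Test} Define the proximal map
\[
Jz=\argmin_{w\in\W}\Big\{F(w)+\frac{\|w-z\|^2}{2\eta}\Big\}.
\]
It is nonexpansive, and its optimality condition states that, for $z,w\in\W$,
\begin{equation}\label{eq:prox}
2\eta\big(F(Jz)-F(w)\big)\le2\langle z-Jz,Jz-w\rangle=\|z-w\|^2-\|Jz-w\|^2-\|z-Jz\|^2 .
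\end{equation}
The following deterministic lemma says that a sequence that almost follows $J$ is short.

\begin{lemma}\label{lem:path}
For any $z_0,\ldots,z_\tau\in\W$,
\[
\sum_{t=0}^{\tau-1}\|z_{t+1}-z_t\|\le4\log(e\tau)\Big(1+\sum_{t=0}^{\tau-1}\|z_{t+1}-Jz_t\|\Big).
\]
\end{lemma}

For the analysis only, we build such a sequence close to OGD. Put $z_r=x_r$, and let $z_{t+1}$ be the projection of $Jz_t$ onto the ball of radius $\rho/4$ around $x_{t+1}$. This point lies on the segment from $Jz_t$ to $x_{t+1}$, and hence in $\W$. Each $z_t$ is $\F_{t-1}$-measurable. Let $d_t=\|x_t-z_t\|\le\rho/4$ and $\kappa_t=\|z_{t+1}-Jz_t\|$. Since $\kappa_t>0$ forces $d_{t+1}=\rho/4$,
\[
d_{t+1}^2+\frac\rho2\kappa_t\le(d_{t+1}+\kappa_t)^2=\|x_{t+1}-Jz_t\|^2 .
\]

Let $\gamma=\Lip(F)\le1$. Taking $w=z$ in \eqref{eq:prox} shows that $\|z-Jz\|\le\eta\gamma$. By \eqref{eq:prox} with $w=x_{t+1}$, and then \eqref{eq:step},
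\begin{align*}
\|x_{t+1}-Jz_t\|^2&\le\|x_{t+1}-z_t\|^2+2\eta\big(F(x_{t+1})-F(Jz_t)\big)\\
&\le d_t^2+2\eta\big((f_t-F)(z_t)-(f_t-F)(x_t)\big)+\eta^2\big(G_t^2+2\gamma G_t+2\gamma^2\big).
\end{align*}
The middle term has conditional mean at most $2\eta c_td_t\le\eta^2\Lambda c_t/2$. The last term is at most $\eta^2(2G_t^2+3\gamma^2)$. Moreover, $\gamma\le\E_tG_t+c_t$ implies $\gamma^2\le\gamma\,\E_tG_t+c_t$, and so $\gamma^2\le\E_tG_t^2+2c_t$. Altogether,
\[
\E_t\Big[d_{t+1}^2+\frac\rho2\kappa_t\Big]\le d_t^2+7\eta^2\big(\E_tG_t^2+\Lambda c_t\big).
\]
Summing from $d_r=0$ gives $\E\sum_{t\in I}\kappa_t\le14\rho V/\Lambda^2$.

If an epoch $[t_0,t_1]\subseteq I$ triggers the distance test, then $\|z_{t_1+1}-z_{t_0}\|>\rho-2(\rho/4)=\rho/2$. Lemma~\ref{lem:path} therefore yields
\begin{equation}\label{eq:Ndist}
\E N_{\rm dist}\le\frac2\rho\,\E\sum_{t\in I}\|z_{t+1}-z_t\|\le8L\Big(\frac1\rho+\frac{14V}{\Lambda^2}\Big).
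\end{equation}

\paragraph{The Value Test} Here we need an upcrossing inequality.

\begin{lemma}\label{lem:cross}
Suppose $a_t\le\alpha_t+m_t$ for $t\in I$, where $\alpha_t\ge0$ and $(m_t)$ is a square-integrable martingale difference sequence. Then, for every $\theta>0$,
\[
\E U_I(a,\theta)\le\frac2\theta\,\E\sum_{t\in I}\alpha_t+\frac4{\theta^2}\,\E\sum_{t\in I}m_t^2 .
\]
\end{lemma}

Let $I'$ consist of the rounds of $I$ whose epoch starts in $I$. It meets at most $N+1$ epochs. For $t$ in an epoch starting at $t_0$, let $o_t$ be the minimum-norm minimizer of $F$ over $\{w\in\W:\|w-x_{t_0}\|\le\rho\}$. Both $o_t$ and the event $\{t\in I'\}$ are $\F_{t-1}$-measurable. The gaps $\Delta_t=F(x_t)-F(o_t)$ and $F(y_t)-F(o_t)$ are nonnegative.

Apply \eqref{eq:ogd} on each epoch of $I'$, truncated at $s$, with the comparator $o_t$, which is constant there. Since $\Delta_t\le\E_t[f_t(x_t)-f_t(o_t)]+2\rho c_t$ and $\rho^2/\eta=\Lambda\rho$, we obtain
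\[
\E\sum_{t\in I'}\Delta_t\le\frac{\Lambda\rho}2(\E N+1)+\frac\eta2S_I+2\rho C .
\]
In the $n$-th round of an epoch, Jensen's inequality gives $F(y_t)-F(o_t)\le\frac2{n(n+1)}\sum_{i=1}^ni\,\Delta_{t_0+i-1}$. Because $\sum_{n\ge i}\frac2{n(n+1)}=\frac2i$ and $\Delta_t\ge0$,
\[
\sum_{t\in I'}\big(F(y_t)-F(o_t)\big)\le2\sum_{t\in I'}\Delta_t .
\]

Now set
\[
a_t=\ind\{t\in I'\}\big(f_t(y_t)-f_t(x_t)\big),\qquad\alpha_t=\ind\{t\in I'\}\big(F(y_t)-F(o_t)+2\rho c_t\big),
\]
and $m_t=a_t-\E_ta_t$. Then $\alpha_t\ge0$, $\E_ta_t\le\alpha_t$ and $\E m_t^2\le4\rho^2\,\E G_t^2$. The preceding estimates give $\E\sum_{t\in I}\alpha_t\le\Lambda\rho(\E N+1)+6\eta V$. Each epoch counted by $N_{\rm val}$ contains a subinterval on which $a$ sums to more than $4\Lambda\rho$. Lemma~\ref{lem:cross} with $\theta=4\Lambda\rho$ thus shows
\begin{equation}\label{eq:Nval}
\E N_{\rm val}\le\frac12(\E N+1)+\frac{4V}{\Lambda^2}.
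\end{equation}
Since $N\le\tau$ is bounded, \eqref{eq:Ndist} and \eqref{eq:Nval} imply $\E N+2\lesssim L(1/\rho+V/\Lambda^2)$. Substituting into \eqref{eq:XN} proves \eqref{eq:expert-mean}.

\subsection{Proof of Theorem~\ref{thm:worst}}
Let $X_I^k$ be the quantity $X_I$ for expert $k$. Put $U^k=U_I(a^k,\Lambda)$ for $k<K$, and $U^K=0$. The next lemma reduces the regret to a single level of the chain.

\begin{lemma}\label{lem:chain}
We always have $R_I(P)\le2\tau$. Moreover, for every $k\le K$, we have $\Lambda U^k\le2\tau$ and
\begin{equation}\label{eq:chain}
R_I(P)\le B_k\Big(51+P+3\log\frac2{\epsilon_k}\Big)+\frac{48\Lambda^2U^k}{B_k}+X_I^k+\frac1{2B_k}\sum_{t\in I}G_t^2 .
\end{equation}
\end{lemma}

Let $Q=1+P+\log(T/\tau)$. It remains to prove $R_I(P)\lesssim\sqrt{\Lambda\tau Q}$.

\paragraph{Long Intervals} Suppose $\tau\ge\Lambda Q$. Then $B^*=\sqrt{\Lambda\tau/Q}$ lies in $[\Lambda,B_K]$, so some $B_k$ lies in $[B^*,24B^*]$. For this $k$ we have $1/\epsilon_k\le QT/\tau$, and hence $\log(2/\epsilon_k)\le2Q$. Lemma~\ref{lem:chain} and \eqref{eq:expert-worst} give $R_I(P)\lesssim B_kQ+\Lambda\tau/B_k\lesssim\sqrt{\Lambda\tau Q}$.

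\paragraph{Short Intervals} If $\tau<\Lambda Q$, then $R_I(P)\le2\tau\le2\sqrt{\Lambda\tau Q}$.

\subsection{Proof of Theorem~\ref{thm:main}}
Let $u^*$ minimize $F$ on $\W$. We first bound $\E U^k$ for $k<K$. Put $\xi_t=f_t(y_t^k)-f_t(v_t^{k+1})$ and $m_t=\xi_t-\E_t\xi_t$, so that $\E m_t^2\le\E G_t^2$. Since $F(v_t^{k+1})\ge F(u^*)$, we have $a_t^k\le\alpha_t+m_t$ with
\[
\alpha_t=F(y_t^k)-F(u^*)+c_t+2\lambda\|y_{t+1}^k-y_t^k\|\ge0 .
\]
Using $F(y_t^k)-F(u^*)\le\E_t[f_t(y_t^k)-f_t(u^*)]+c_t$, and then \eqref{eq:ogd},
\[
\E\sum_{t\in I}\alpha_t\le\E\sum_{t\in I}\big(\ell_t(y^k)-f_t(u^*)\big)+2C\le\E X_I^k+\frac{B_k}2+\frac{S_I}{2B_k}+2C .
\]
Lemma~\ref{lem:cross}, \eqref{eq:expert-mean} and $\Lambda\le B_k$ now give
\[
\frac{\Lambda^2\,\E U^k}{B_k}\le\frac{2\Lambda}{B_k}\,\E\sum_{t\in I}\alpha_t+\frac{4S_I}{B_k}\lesssim B_k+L^2\Big(\Lambda+\frac V{B_k}\Big).
\]
As $\epsilon_k\ge1/T$, taking expectations in \eqref{eq:chain} shows that, for every $k\le K$,
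\[
\E R_I(P)\lesssim B_k(P+L)+L^2\Big(\Lambda+\frac V{B_k}\Big).
\]
Let $B^*=L\sqrt{V/(P+L)}$. From $V\le3\Lambda T$ and $L\le T$, we get $B^*\le B_K$. The smallest $B_k\ge B^*$ is at most $2B^*+24\Lambda$, and this choice yields
\begin{equation}\label{eq:tuned}
\E R_I(P)\lesssim L^{3/2}\sqrt{(S_I+\Lambda C)(1+P)}+\Lambda P+\Lambda L^2 .
\end{equation}

\paragraph{Large Deviation from Stationarity} If $C\ge\Lambda(1+P)$, then $\Lambda P\le\sqrt{\Lambda C(1+P)}\le C$, and \eqref{eq:tuned} gives the claim.

\paragraph{Small Deviation from Stationarity} Suppose $C<\Lambda(1+P)$, so that $C\le\sqrt{\Lambda C(1+P)}$. For the analysis only, let $x'_t$ be the iterates of OGD with an arbitrary step size $\eta'>0$. For every comparator $u$,
\[
R_I(u)\le R_I(0)+\sum_{t\in I}\big(f_t(u^*)-f_t(x'_t)\big)+\sum_{t\in I}\big(f_t(x'_t)-f_t(u_t)\big).
\]
The first sum does not depend on $u$ and has mean at most $C$. The second is bounded by \eqref{eq:ogd}. We maximize over $u$, take expectations, and optimize $\eta'$ to get
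\[
\E R_I(P)\le\E R_I(0)+C+\sqrt{S_I(1+2P)} .
\]
The claim follows from \eqref{eq:tuned} with $P=0$ and the inequality $\sqrt{\Lambda C}\le\Lambda+C$.

\subsection{Proof of Theorem~\ref{thm:lower}}
A \emph{block} with sign $\varsigma\in\{-1,1\}$ consists of $m\le\lambda+1$ consecutive rounds with loss $\varsigma w$. Suppose the learner enters a block at $\hat w$ and moves a total distance $\delta$ during it. Its cost in the block is then at least
\begin{equation}\label{eq:block}
m\varsigma\hat w-(m-1)\delta+\lambda\delta\ge m\varsigma\hat w .
\end{equation}
Unless stated otherwise, rounds outside blocks have zero loss. Signs are independent of one another and of the learner's randomness, so $\varsigma$ is independent of $\hat w$. By averaging, a lower bound for random signs also holds for some fixed signs.

\paragraph{A Basic Construction} For $m\le n\le\tau$, place $k=\lfloor n/m\rfloor$ blocks with uniform signs in $I$. By \eqref{eq:block}, the learner's expected cost is nonnegative. Split the blocks into $j=\min\{k,\lfloor P\rfloor+1\}$ consecutive groups, each with at least $k/(2j)$ blocks. The comparator takes the better endpoint of $\W$ on each group, so its path-length is at most $P$. By Khintchine's inequality, a sum of $i$ uniform signs has mean absolute value at least $\sqrt{i/2}$. Hence
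\begin{equation}\label{eq:basic}
\E R_I(P)\ge\frac m4\sqrt{kj}\ge\frac18\min\big\{n,\sqrt{mn(1+P)}\big\}.
\end{equation}
In particular, the choice $m=\min\{n,\lfloor\lambda\rfloor+1\}$ gives
\begin{equation}\label{eq:basic2}
\E R_I(P)\gtrsim\min\big\{n,\sqrt{(1+\lambda)n(1+P)}\big\}.
\end{equation}

\paragraph{Part (b)} It suffices to obtain each of the three terms, capped at $\tau$, from some admissible process.

First, \eqref{eq:basic} with $m=1$ and $n=\tau$ gives $\min\{\tau,\sqrt{\tau(1+P)}\}/8$. Here $F_t=0$, so $C_I=0$.

Second, if $C\ge1$, apply \eqref{eq:basic2} with $n=\lfloor C\rfloor$ and fix the signs. Taking $F=0$ shows that $C_I\le C$. If $C<1$, this term is dominated by the first.

Third, use the same loss $\varsigma w$ throughout $I$, with a uniform sign. The first $m=\min\{\tau,\lfloor\lambda\rfloor+1\}$ rounds form a block, on which the expected regret against the better endpoint is at least $m/2$. Later rounds add nonnegative regret. Fixing the sign gives a sequence with $C_I=0$ and regret at least $\min\{\tau,\lambda\}/2$.

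\paragraph{Part (a)} Let $m=\lfloor\lambda\rfloor+1$ and $\beta=\log\frac T{128A^2\tau}$. If $\tau<m$ or $\beta<6$, then \eqref{eq:basic2} with $n=\tau$ proves the claim. Otherwise, in view of the same inequality, it is enough to prove a lower bound of order $\min\{\tau,\sqrt{m\tau\beta}\}$ against a fixed comparator.

Take $M=\lfloor T/\tau\rfloor$ disjoint intervals of length $\tau$, each containing $k=\lfloor\tau/m\rfloor$ blocks. Then $mkM\ge T/4$. Put
\[
\mu=\min\Big\{\frac12,\sqrt{\frac\beta{24k}}\Big\}\ge\frac1{2\sqrt k}.
\]
Under a law $\mathbb P$, let all signs have mean $\mu$. For each interval, let $\bar w\in[0,1]$ be the average of the learner's entry points into its blocks. Apply the hypothesis with the comparator $0$, together with \eqref{eq:block}. It shows that one of the intervals, say $I$, satisfies
\[
\E_{\mathbb P}\bar w\le\frac{A\sqrt{(1+\lambda)T}}{\mu mkM}\le8A\sqrt{\frac{2\tau}T}=e^{-\beta/2}.
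\]
Let $\mathbb Q$ be the law in which the signs inside $I$ have mean $-\mu$ instead. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)=k\mu\log\frac{1+\mu}{1-\mu}\le3k\mu^2\le\beta/8$. The Donsker--Varadhan inequality and convexity of the exponential give
\[
\frac\beta2\,\E_{\mathbb Q}\bar w\le\frac\beta8+\log\E_{\mathbb P}e^{\beta\bar w/2}\le\frac\beta8+\log\big(1+e^{\beta/2}\,\E_{\mathbb P}\bar w\big)\le\frac\beta8+\log2\le\frac\beta4 .
\]
By \eqref{eq:block}, the expected regret on $I$ against the comparator $1$ under $\mathbb Q$ is at least
\[
\mu mk(1-\E_{\mathbb Q}\bar w)\ge\frac{\mu mk}2\gtrsim\min\big\{\tau,\sqrt{m\tau\beta}\big\}.
\]

\subsection{Proof of Lemma~\ref{lem:path}}
Write $\sigma(z)=\|z-Jz\|$. We first show that, for $z,z'\in\W$ and $m\ge1$,
\begin{equation}\label{eq:residual}
\sigma(J^{m-1}z)\le\sigma(z')+\frac{\|z-Jz'\|}m .
\end{equation}
Let $\zeta_i=J^iz$, $\sigma_i=\|\zeta_{i-1}-\zeta_i\|$ and $w=Jz'$. Since $J$ is nonexpansive, $\sigma_i$ is nonincreasing. By \eqref{eq:prox}, $\eta(F(\zeta_{i-1})-F(\zeta_i))\ge\sigma_i^2$, and so $\eta F(\zeta_i)\ge\eta F(\zeta_m)+(m-i)\sigma_m^2$ for $i\le m$. Summing \eqref{eq:prox} over the points $\zeta_0,\ldots,\zeta_{m-1}$ therefore gives
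\[
2m\eta\big(F(\zeta_m)-F(w)\big)+m^2\sigma_m^2\le\|z-w\|^2-\|\zeta_m-w\|^2 .
\]
Applying \eqref{eq:prox} at $z'$ gives $\eta(F(w)-F(\zeta_m))\le\sigma(z')\|\zeta_m-w\|$. Consequently,
\[
m^2\sigma_m^2\le\|z-w\|^2+2m\sigma(z')\|\zeta_m-w\|-\|\zeta_m-w\|^2\le\|z-w\|^2+m^2\sigma(z')^2,
\]
which implies \eqref{eq:residual}.

Because the coefficient of $\sigma(z')$ in \eqref{eq:residual} is exactly one, we can iterate it across dyadic scales. Let $\kappa_j=\|z_{j+1}-Jz_j\|$, fix $t<\tau$, and put $n=\lfloor\log_2(t+1)\rfloor$. For $0\le i\le n$, define
\[
t_i=t+1-2^i,\qquad m_i=\lceil2^{i-1}\rceil,\qquad\phi_i=\sigma(J^{m_i-1}z_{t_i}).
\]
Then $\phi_0=\sigma(z_t)$ and $t_i-t_{i+1}=m_{i+1}$. For $i<n$, nonexpansiveness gives
\[
\|z_{t_i}-J^{m_{i+1}}z_{t_{i+1}}\|\le\sum_{t_{i+1}\le j<t_i}\kappa_j ,
\]
and each $j$ in this sum satisfies $t+1-j\le2^{i+1}\le4m_i$. Using \eqref{eq:residual} with $z=z_{t_i}$, $z'=J^{m_{i+1}-1}z_{t_{i+1}}$ and $m=m_i$, we get
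\[
\phi_i\le\phi_{i+1}+\sum_{t_{i+1}\le j<t_i}\frac{4\kappa_j}{t+1-j}.
\]
At the last scale, take $z'$ to be a minimizer of $F$, for which $\sigma(z')=0$. This gives $\phi_n\le1/m_n\le4/(t+1)$. Adding these inequalities,
\[
\|z_{t+1}-z_t\|\le\sigma(z_t)+\kappa_t\le\frac4{t+1}+\sum_{j=0}^t\frac{4\kappa_j}{t+1-j}.
\]
The lemma follows by summing over $t<\tau$, since $\sum_{i=1}^\tau1/i\le\log(e\tau)$.

\subsection{Proof of Lemma~\ref{lem:cross}}
On each interval counted by $U_I(a,\theta)$, either $\alpha$ or $m$ sums to at least $\theta/2$. There are at most $\frac2\theta\sum_{t\in I}\alpha_t$ intervals of the first kind.

For the second kind, set $q_r=0$. If $q_t+m_t\ge\theta/2$, call $t$ a \emph{reset} and put $q_{t+1}=0$. Otherwise put $q_{t+1}=\max\{0,q_t+m_t\}$. Every interval of the second kind contains a reset, and
\[
q_{t+1}^2+\frac{\theta^2}4\ind\{t\text{ is a reset}\}\le(q_t+m_t)^2 .
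\]
Since $\E[q_tm_t]=0$, summing shows that the expected number of resets is at most $\frac4{\theta^2}\E\sum_{t\in I}m_t^2$.

\subsection{Proof of Lemma~\ref{lem:chain}}
Let $\delta_t=\|w_t-v_t^1\|\le1$. The last step of Algorithm~\ref{alg:full} gives $\lambda\|w_{t+1}-w_t\|=\delta_{t+1}$. Each round thus adds at most $2$ to the regret, and $R_I(P)\le2\tau$. The same step gives
\[
(1+\lambda)\delta_{t+1}=\lambda\|v_{t+1}^1-w_t\|\le\lambda\big(\delta_t+\|v_{t+1}^1-v_t^1\|\big),
\]
so that $\sum_{t\in I}\delta_{t+1}\le\lambda(1+\sum_{t\in I}\|v_{t+1}^1-v_t^1\|)$. Hence
\begin{equation}\label{eq:smooth}
\sum_{t\in I}\big(f_t(w_t)+\lambda\|w_{t+1}-w_t\|\big)\le\sum_{t\in I}\big(f_t(v_t^1)+\delta_t+\delta_{t+1}\big)\le\sum_{t\in I}\ell_t(v^1)+\Lambda .
\end{equation}

Next fix $j<K$. We have $|a_t^j|\le1+2\lambda=\Lambda$, so Theorem~\ref{thm:meta} applies. By \eqref{eq:expert-worst} and $B_j\ge24\Lambda$,
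\[
\Lambda U^j\le\sum_{t\in I}\max\{a_t^j,0\}\le\tau+\Lambda\sum_{t\in I}\|y_{t+1}^j-y_t^j\|\le\frac{9\tau+\Lambda}8 .
\]
If $U^j\ge1$, this implies $7\Lambda U^j\le9\tau$. So $\Lambda U^j\le2\tau$ in all cases.

The increment of the mixture is
\[
v_{t+1}^j-v_t^j=(1-p_t^j)(v_{t+1}^{j+1}-v_t^{j+1})+p_t^j(y_{t+1}^j-y_t^j)+(p_{t+1}^j-p_t^j)(y_{t+1}^j-v_{t+1}^{j+1}).
\]
Together with the convexity of $f_t$, this yields
\[
\ell_t(v^j)\le\ell_t(v^{j+1})+p_t^ja_t^j+\Lambda|p_{t+1}^j-p_t^j|=\ell_t(y^j)+(p_t^j-1)a_t^j+\Lambda|p_{t+1}^j-p_t^j| .
\]
For $j<k$, we use the first form, \eqref{eq:slow} and $\epsilon_j\le B_j^2/(\Lambda T)$ to get
\[
\sum_{t\in I}\big(\ell_t(v^j)-\ell_t(v^{j+1})\big)\le2B_j+\frac{48\epsilon_j\Lambda\tau}{B_j}\le50B_j .
\]
At level $k$, we use the second form and \eqref{eq:fast}, or $v^K=y^K$ if $k=K$. As $\sum_{j<k}B_j\le B_k$,
\[
\sum_{t\in I}\big(\ell_t(v^1)-\ell_t(y^k)\big)\le50B_k+3B_k\log\frac2{\epsilon_k}+\frac{48\Lambda^2U^k}{B_k}.
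\]
Finally, \eqref{eq:ogd} shows that, whenever $P_I(u)\le P$,
\[
\sum_{t\in I}\big(\ell_t(y^k)-f_t(u_t)\big)\le X_I^k+B_k\Big(\frac12+P\Big)+\frac1{2B_k}\sum_{t\in I}G_t^2 .
\]
Adding the last two displays to \eqref{eq:smooth}, and using $\Lambda\le B_k/24$, proves \eqref{eq:chain}.

\section{Conclusion and Future Work}
A chain of $O(\log T)$ averaged OGD experts attains the optimal worst-case dynamic regret with switching cost on all intervals simultaneously. On each interval, it also replaces the product $\lambda\tau$ of earlier bounds by $\lambda C_I$, at the cost of logarithmic factors and an unavoidable additive term of order $\lambda$.

We do not know the exact powers of $\log T$ in Theorem~\ref{thm:main}. Our analysis also leaves open whether that theorem, with $C_I$ measured on the original losses, can be achieved with one gradient per round, and whether it extends to the time-varying prices of \citet{JEQZ26}.

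\end{document}
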